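\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\title{Quasi-stationary Monte Carlo with Exponentially Many Particles:\\
the High-dimensional Limit for Local and Convex Killing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-stationary Monte Carlo, like diffusion Monte Carlo, approximates a killed Markov process by $N$ particles which are repeatedly resampled. This paper determines what such a system computes over a fixed time horizon when the dimension $d$ grows, $N=e^{\alpha d+o(d)}$ with any $\alpha>0$, and resampling takes place continuously or on a vanishing mesh. The answer is a self-consistent entropy minimisation: among the path laws whose cost never exceeds the current optimum by more than $\alpha d$, the system selects the cheapest. With high probability, the optimal cost gives the logarithm of the estimated survival probability up to $o(d)$, and the optimal law gives the law of the output up to $o(d)$ in relative entropy. Under growth bounds, this is proved for finite-range killing rates on a lattice, which need not be homogeneous, and for Brownian motion with a convex killing rate, which need have no spatial structure. The critical population size follows for both classes. For the standard Gaussian target we solve the problem in the long run: as $d\to\infty$ and then $t\to\infty$, each coordinate of the output is Gaussian, with a variance given in closed form for every $\alpha$.
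\end{abstract}

\noindent\emph{Keywords:} Diffusion Monte Carlo; Fleming--Viot system; Killed Brownian motion; Population control bias; Relative entropy; Sequential Monte Carlo.

\section{Introduction}

Many Monte Carlo methods reach their target by selection. A population of particles moves according to simple dynamics, those in unfavourable places are killed, and the survivors are copied. Diffusion Monte Carlo computes quantum ground states in this way, and cloning algorithms compute large deviation rates. \citet{pfjr} brought the idea to Bayesian computation by observing that, under weak conditions, a density $\pi$ on $\R^d$ is the quasi-stationary distribution of a Brownian motion killed at an explicit rate. Their Quasi-Stationary Monte Carlo (QSMC) method, and its sub-sampling version ScaLE, need neither a Metropolis--Hastings step nor a discretisation of time.

These methods are exact only as the number $N$ of particles tends to infinity. \citet[Section 8]{pfjr} leave open how $N$ and the running time should be chosen, and what happens when $d$ is large. \citet{nemoto} likewise ask for general estimates of the population that a cloning algorithm requires. Behind both questions lies a more basic one: if the population is too small to reproduce the target, what does the algorithm sample? Existing work falls into three groups, which we review in turn: theory for a fixed model, theory for importance sampling in high dimension, and numerical studies.

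For a fixed model there is a detailed theory of the limit $N\to\infty$, including bounds which are uniform in time \citep{dmm,rousset}. Recent work extends such bounds to unbounded potentials \citep{caffarel,lyap} and to hard killing \citep{ccjs}. These results treat the error as a small perturbation, with constants that depend on the model. They do not describe a regime in which the bias in each coordinate is of order one.

A single importance sampling step in high dimension is well understood. The weights collapse unless the sample is very large \citep{blb}, and when the log-weights concentrate the required size is about the exponential of a relative entropy \citep{cd}. Tempering combined with invariant Markov moves can avoid the collapse \citep{bcj}, but QSMC makes no such moves. Nor does the single-step theory settle the matter, since frequent resampling keeps the weights nearly equal at every step.

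Numerical studies indicate that frequent resampling does not remove the difficulty \citep{nemec,bm,skp}. Closest to the present work is \citet{nemoto}, who explain the failure by a mismatch between the law of the particles and the law of their ancestors. They propose the relative entropy between the two as a diagnostic, and give a heuristic exponential estimate of the necessary population for weak noise.

Here we identify the output at every exponential population size, $N=e^{\alpha d+o(d)}$. To a law $Q$ on paths attach a cost $J_t(Q)$: its entropy relative to the free dynamics, plus its expected integrated killing rate, up to time $t$. The process conditioned on survival minimises $J_t$. Theorem~\ref{thm:main} shows that, to leading order in $d$ and over a fixed time horizon, the particle system instead solves
\[
F(t)=\min\{J_t(Q):\ J_s(Q)\le F(s)+\alpha d\ \text{ for all }s\le t\}.
\]
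The theorem needs a moment condition and a self-averaging condition. We verify both, under growth bounds, for finite-range killing rates on a lattice and for convex killing rates of Brownian motion. For QSMC these classes include Markov random field posteriors with bounded log-derivatives of second order, and Gaussian targets with bounded precision. We know of no earlier result which identifies the output of such particle systems throughout this regime.

The form of the answer has precedents. Optimisation over paths along which the expected population never falls below one is familiar from the generalised random energy model \citep{derrida,ccp} and from inhomogeneous branching Brownian motion \citep{bbhhr}. \citet{cmmt} recently used it to derive state-constrained Hamilton--Jacobi equations from branching populations. In those models the constraint is known in advance. Here all the particles interact, the constraint involves the unknown $F$, and the dimension of the state space grows. We handle this feedback by using the convexity of $J_t$ on the space of path laws.

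The next two sections describe the algorithms and state the main result. Section~\ref{s:prop} deduces the critical population size and a control representation of the limit, and Section~\ref{s:gauss} computes the long-run bias for the standard Gaussian target. The longer proofs are in the appendices.

\section{Killed Processes and Particle Systems}

For each $d$, let $X$ be a Feller process with c\`adl\`ag paths, law $P$ and filtration $(\cF_t)$. It is killed at a continuous rate $K(X_t)\ge0$, and $\zeta$ denotes the killing time. Write
\[
P^t=P(\,\cdot\mid\zeta>t),\qquad F_\infty(t)=-\log P(\zeta>t),
\]
and let $\mu_t$ be the law of $X_t$ under $P^t$. In QSMC, $X$ is Brownian motion on $\R^d$ and $K=\phi-\Phi$, where $\phi=\Delta\pi/(2\pi)$ and $\Phi$ is a lower bound for $\phi$. We fix a horizon $T<\infty$ and usually suppress the dependence on $d$.

We consider two particle systems. Each starts from $N$ independent copies of $X_0$ and carries an estimate $Z_t$ of $P(\zeta>t)$, with $Z_0=1$.

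\medskip\noindent\textbf{Scheme A (Fleming--Viot).} The particles move and are killed independently. A killed particle is at once replaced by a copy of one of the other $N-1$, chosen uniformly, and $Z$ is multiplied by $1-1/N$.

\medskip\noindent\textbf{Scheme B (resampling on a mesh).} The particles move independently over steps of length $h$. At the end of a step they receive conditionally independent weights in $[0,1]$, with conditional means $\exp\{-\int K(X_s)\ud s\}$, the integral being over that step. Then $Z$ is multiplied by the average weight, and the particles are resampled multinomially. We assume that $h\to0$ and $\log(1/h)=o(d)$ as $d\to\infty$.

\medskip
If the killing times accumulate, or all weights vanish, we set $Z=0$ from then on. A copy inherits the past of its parent, so the particles at time $t$ are paths $\xi^1_t,\dots,\xi^N_t$ on $[0,t]$. Let $\xi_t$ be one of these paths chosen uniformly, and let $\bar K_t$ be the average of $K$ over their current positions. We use $\Prob$ and $\E$ for the particle system.

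Scheme A is the R-QSMC algorithm of \citet[Appendix F]{pfjr}. It also covers R-ScaLE, because sub-sampling leaves the law of the killed process unchanged. Scheme B is the variant studied in their Section 6, run on a vanishing mesh.

\section{The High-dimensional Limit}

\subsection{A Variational Problem}

Let $H_s(Q\|R)$ denote the relative entropy of two laws restricted to $\cF_s$. For a law $Q\ll P$ on paths over $[0,T]$, let $\ell^Q_s$ be its density on $\cF_s$. Define its \emph{weight} and its \emph{cost} by
\[
W^Q_s=\ell_s^Q\exp\Big\{\int_0^sK(X_u)\ud u\Big\},\qquad
J_s(Q)=Q(\log W_s^Q)=H_s(Q\|P)+\int_0^sQ(K(X_u))\ud u .
\]
The cost is non-negative, non-decreasing in $s$ and convex in $Q$. Moreover
\begin{equation}\label{e:gibbs}
J_t(Q)=F_\infty(t)+H_t(Q\|P^t).
\end{equation}
Our first condition says that the killing rate is of order $d$.

\begin{cond}\label{c:mom}
There is a constant $C$ such that $P\big(\exp\{C^{-1}\sup_{t\le T}K(X_t)\}\big)\le e^d$ for all $d$.
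\end{cond}

To see what to expect, suppose that $N\approx e^{\alpha d}$ and $Z_s\approx e^{-F(s)}$. The paths typical of $Q$ have mass about $e^{-J_s(Q)}$ under the killed process at time $s$. A single particle represents a mass $Z_s/N\approx e^{-F(s)-\alpha d}$. A family of paths whose mass falls below this level is lost, however important it would have become later. This suggests the equation
\begin{equation}\label{e:F}
F(t)=\min\big\{J_t(Q):\ J_s(Q)\le F(s)+\alpha d\ \text{ for all } s\in[0,t]\big\},\qquad 0\le t\le T.
\end{equation}

\begin{proposition}\label{p:wp}
Suppose that Condition~\ref{c:mom} holds and $\alpha>0$. Then (\ref{e:F}) has exactly one real-valued solution $F$. It is non-decreasing, $F(0)=0$, and $F/d$ is Lipschitz uniformly in $d$. The minimiser $Q^t$ is unique on $\cF_t$, and $F'(t)=Q^t(K(X_t))$ for almost every $t$.
\end{proposition}
\begin{proof} See Appendix~\ref{a:wp}.\end{proof}

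\subsection{The Limit Theorem}

The heuristic above treats $\log W^Q_s$ as though it were equal to its mean. Our second condition asks that this can be arranged, at finitely many times at once, by changing the law.

\begin{cond}\label{c:sa}
For every finite set $\cS\subset[0,T]$ and all $c,\epsilon>0$, the following holds for all large $d$. Whenever $J_T(Q)\le cd$, there is a law $R\ll P$ such that $\log W_s^R\le J_s(Q)+\epsilon d$ almost surely, for each $s\in\cS$.
\end{cond}

\begin{theorem}\label{thm:main}
Suppose that Conditions~\ref{c:mom} and \ref{c:sa} hold, and that $d^{-1}\log N\to\alpha\in(0,\infty)$ as $d\to\infty$.
\begin{enumerate}
\item[(i)] For either scheme, $d^{-1}\sup_{t\le T}|\log Z_t+F(t)|\to0$ in probability.
\item[(ii)] For either scheme, there are events $G_d$ with $\Prob(G_d)\to1$ such that
\[
d^{-1}\sup_{t\le T}H_t\big(\mathrm{Law}(\xi_t\mid G_d)\,\big\|\,Q^t\big)\to0 .
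\]
\item[(iii)] For Scheme A, $d^{-1}\sup_{t\le T}\big|\int_0^t\bar K_s\ud s-F(t)\big|\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:main}.\end{proof}

Recall that $R(A)\log\{1/Q(A)\}\le H(R\|Q)+\log2$. Part (ii) therefore implies that any property which fails with exponentially small probability under $Q^t$ holds for all but a vanishing fraction of the particles. Part (iii) gives the limit of the usual energy estimator of diffusion Monte Carlo. Note that $F$ and $Q^t$ are the same for both schemes, and do not depend on how the weights are randomised.

\subsection{Local and Convex Killing Rates}

\begin{proposition}\label{p:models}
Conditions~\ref{c:mom} and \ref{c:sa} hold in each of the following cases, where the constants $p,r,c_0,L$ do not depend on $d$.
\begin{enumerate}
\item[(L)] The process $X$ has $d$ independent coordinates, indexed by a subset of $\mathbb{Z}^p$, and $K=\sum_j\kappa_j$. Each $\kappa_j\ge0$ depends only on the coordinates $i$ with $|i-j|_\infty\le r$, and $P(\exp\{c_0\sup_{t\le T}\kappa_j(X_t)\})\le2$ with $c_0>0$.
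\item[(C)] The process $X$ is Brownian motion on $\R^d$ started from $\Nor(x_0,\Sigma)$, where $0\preceq\Sigma\preceq LI$. The rate satisfies $0\preceq\nabla^2K\preceq LI$ and $K(x_0)\le Ld$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:models}.\end{proof}

Case (L) assumes neither translation invariance nor decay of correlations, and the coordinates may be jump processes. Both conditions are unaffected if a constant of order $d$ is added to $K$, provided that $K$ remains non-negative.

Consider QSMC started at $x_0$, with $\Phi=O(d)$. Suppose that $\log\pi$ is a sum of finite-range terms, one for each site, whose second derivatives and whose gradients at $x_0$ are uniformly bounded. Then $\phi=\frac12\sum_j\{(\partial_j\log\pi)^2+\partial_j^2\log\pi\}$ is a sum of finite-range terms which are bounded below and grow at most quadratically, so (L) applies. If instead $\pi$ is Gaussian with mean $x_0$ and precision matrix $A$ of bounded norm, then $\phi=\frac12|A(x-x_0)|^2-\frac12\operatorname{tr}A$ and (C) applies.

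By a \emph{product model} we mean an instance of (L) with identically distributed coordinates and $K=\sum_j\kappa(x_j)$, where $\kappa$ and the law of a coordinate do not depend on $d$. Let $F_1$ and $q^t$ solve (\ref{e:F}) for $d=1$. If $\bar q$ is the average of the marginals of $Q$, then $J_s(Q)\ge d\,J_s(\bar q)=J_s(\bar q^{\otimes d})$. By uniqueness,
\begin{equation}\label{e:prod}
F=d\,F_1,\qquad Q^t=(q^t)^{\otimes d}.
\end{equation}
Theorem~\ref{thm:main}(ii) and Hoeffding's inequality then show that, for bounded $g$, the average of $g$ over the coordinates of $\xi_t$ converges in probability to $q^t(g)$.

\section{Properties of the Limit}\label{s:prop}

\subsection{The Critical Population Size}

Let $\mu_{s|t}$ be the law of $X_s$ under $P^t$. This is the smoothing distribution, while $\mu_s$ is the filtering distribution. For $\epsilon\ge0$ put
\[
D_\epsilon=\sup_{t\le T}\ \inf\Big\{\sup_{s\le t}H_s(Q\|P^s):\ H_t(Q\|P^t)\le\epsilon d\Big\},\qquad
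\alpha_c=\lim_{\epsilon\downarrow0}\limsup_{d\to\infty}\frac{D_\epsilon}{d}.
\]
By the Markov property, $D_0=\sup_{s\le t\le T}H(\mu_{s|t}\|\mu_s)$. The slack $\epsilon$ allows for models in which several phases have nearly the same cost.

\begin{theorem}\label{thm:crit}
Make the assumptions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_c$, then Theorem~\ref{thm:main} holds with $F_\infty$ and $P^t$ in place of $F$ and $Q^t$.
\item[(ii)] If $\alpha<\alpha_c$, then there are $t\le T$, $c>0$ and a subsequence of dimensions along which, with probability tending to one, $Z_t\le e^{-cd}P(\zeta>t)$. For Scheme A we also have $\int_0^t\{\bar K_s-\mu_s(K)\}\ud s\ge cd$ with probability tending to one along this subsequence.
\item[(iii)] For product models, and in case (C), $\alpha_c=\limsup_d D_0/d$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:crit}.\end{proof}

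In the cases of part (iii), the relevant quantity is thus the largest entropy of a smoothing distribution relative to the filtering distribution at the same time. This is a counterpart, with resampling, of the theorem of \citet{cd}, and it supports the diagnostic of \citet{nemoto}.

\subsection{A Control Representation}\label{s:control}

Let $X$ be Brownian motion with initial law $\mu_0$. Under any $Q$ of finite relative entropy, $\mathrm{d}X_s=b_s\ud s+\mathrm{d}B_s$ for an adapted drift $b$ and a Brownian motion $B$. Furthermore $H_s(Q\|P)=H_0(Q\|P)+\frac12Q(\int_0^s|b_u|^2\ud u)$; see \citet{follmer} and \citet{leonard}.

We also use the Lagrange multiplier theorem in the following form \citep[Section 8.3]{luen}. Let $f$ and $g_s$ be finite convex functions on a convex set, where $s$ ranges over a compact metric space and $s\mapsto g_s(x)$ is continuous. Suppose that all the $g_s$ are strictly negative at some common point. If $x^*$ minimises $f$ subject to $g_s\le0$ for all $s$, then it minimises $f+\int g_s\,\lambda(\mathrm{d}s)$ without constraint, for some finite measure $\lambda$ carried by $\{s:g_s(x^*)=0\}$.

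\begin{proposition}\label{p:control}
Suppose that $X$ is Brownian motion and Condition~\ref{c:mom} holds. For each $t$ there is a finite measure $\lambda$, carried by $\{s\le t:J_s(Q^t)=F(s)+\alpha d\}$, with the following property. If $m(s)=1+\lambda([s,t])$, then $Q^t$ minimises
\begin{equation}\label{e:control}
m(0)H_0(Q\|P)+Q\Big(\int_0^tm(s)\big\{\tfrac12|b_s|^2+K(X_s)\big\}\ud s\Big)
\end{equation}
over all laws of finite relative entropy.
\end{proposition}
\begin{proof}
For such laws $s\mapsto J_s(Q)$ is finite and continuous. Lemma~\ref{l:slater} in Appendix~\ref{a:wp} provides a strictly feasible law. Hence $Q^t$ minimises $J_t+\int J_s\,\lambda(\mathrm{d}s)$, which equals (\ref{e:control}) by Fubini's theorem.
\end{proof}

The conditioned process $P^t$ corresponds to $m\equiv1$. Since $m$ is non-increasing, a finite population solves the same control problem with the future discounted. Discounting occurs only at times when the ancestors of the output are at the edge of extinction.

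\section{Example: the Standard Gaussian Target}\label{s:gauss}

A preconditioned posterior in a regular tall-data problem is close to $\pi=\Nor(0,I_d)$, so this is the reference case for ScaLE. Here $K(x)=|x|^2/2$, and the algorithm is also diffusion Monte Carlo for $d$ harmonic oscillators. Let the coordinates start independently from a law $\mu_0$ on $\R$ with $\int e^{cx^2}\mu_0(\mathrm{d}x)<\infty$ for some $c>0$. This is a product model for every $T$. Let $\nu_t$ be the law of $X_t$ under $q^t$; by (\ref{e:prod}), it is the limiting law of a typical coordinate of the output.

Put $\alpha_*=(2\log2-1)/4$, which is the entropy of $\Nor(0,\frac12)$ relative to $\Nor(0,1)$. For $\alpha\ge\alpha_*$ set $\sigma^2_\alpha=1$. For $0<\alpha<\alpha_*$ set
\begin{equation}\label{e:sigma}
\sigma_\alpha^2=\coth2\theta,\quad\text{where $\theta>0$ is the unique solution of}\quad
4\alpha=2\theta\coth2\theta-1-2\log\cosh\theta .
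\end{equation}

\begin{theorem}\label{thm:gauss}
In this model, let $d^{-1}\log N\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(i)] As $t\to\infty$, $\nu_t$ converges to $\Nor(0,\sigma_\alpha^2)$ weakly and in second moment.
\item[(ii)] For Scheme A and any deterministic time intervals $I_d$ whose lengths tend to infinity,
\[
\liminf_{d\to\infty}\ \E\Big[\frac1{|I_d|}\int_{I_d}\frac{2\bar K_s}{d}\ud s\Big]\ \ge\ \sigma_\alpha^2 .
\]
The expectation converges to $\sigma^2_\alpha$ if $I_d=[0,T_d]$ and $T_d\to\infty$ slowly enough.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:gauss}.\end{proof}

The average in part (ii) is the QSMC estimate of the variance of a coordinate, whose true value is one. So $\sigma_\alpha^2-1$ is the least asymptotic bias that a long run can achieve, whatever the burn-in. Expanding (\ref{e:sigma}) gives $\sigma^2_\alpha\sim(48\alpha)^{-1/2}$ as $\alpha\to0$. This agrees with the travelling-wave heuristic of \citet{tlk} for an adapting population. Table~\ref{t:gauss} gives some values.

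\begin{table}[ht]
\centering
\caption{The exponent $\alpha$ which gives a prescribed limiting variance.}\label{t:gauss}
\smallskip
\begin{tabular}{|c|c|c|c|c|}\hline
$\sigma_\alpha^2$ & 2 & 1.1 & 1.01 & 1\\ \hline
$\alpha$ & 0.0060 & 0.0359 & 0.0691 & $\ge\alpha_*\approx0.0966$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

For local and convex killing rates, and to leading order in the dimension, an exponential population acts on a killed process through a single constraint on path costs. That constraint determines the estimated survival probability, the law of the output and the critical population size. For the standard Gaussian target it also determines the long-run bias.

Several questions remain. We have not treated resampling triggered by the effective sample size. We have not verified Condition~\ref{c:sa} for rates that are neither local nor convex, and a log-concave target need not have a convex $\phi$. The limit $t\to\infty$ in (\ref{e:F}) has been found only for the standard Gaussian, and we do not know whether $F'(t)$ converges in general. Finally, Theorem~\ref{thm:gauss}(ii) gives only a lower bound for arbitrarily long runs.

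\appendix

\section{Proof of Proposition~\ref{p:wp}}\label{a:wp}

By Condition~\ref{c:mom} and the entropy inequality $Q(g)\le H(Q\|P)+\log P(e^g)$,
\begin{equation}\label{e:mom}
Q(K(X_s))\le C\{d+H_s(Q\|P)\}.
\end{equation}
Say that $Q$ is \emph{free after $t$} if $\ell^Q_T=\ell^Q_t$. Any law can be made free after $t$ without changing it on $\cF_t$. For such a law, (\ref{e:mom}) gives
\begin{equation}\label{e:free}
d+J_u(Q)\le\{d+J_t(Q)\}\{1+C(u-t)\},\qquad t\le u\le T.
\end{equation}
Densities of bounded entropy are uniformly integrable, and each $J_s$ is lower semicontinuous for the weak topology of $L^1(P)$. The minima below are therefore attained. Put $C_1=e^{CT}$, and choose $\delta\le\alpha/(2CC_1)$, independent of $d$, such that $T/\delta$ is an integer.

\emph{Existence and uniqueness of $F$.} Any solution is non-negative. It is non-decreasing, because the costs increase and the feasible sets shrink. It vanishes at zero, because $P$ is feasible there. Suppose that (\ref{e:F}) has a unique solution on $[0,a]$, with $d+F(a)\le de^{Ca}$. For $t\ge a$ define
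\[
F^{(a)}(t)=\min\{J_t(Q):\ J_s(Q)\le F(s)+\alpha d\ \text{ for all }s\le a\}.
\]
This is non-decreasing, and $F^{(a)}(a)=F(a)$. By (\ref{e:free}), $d+F^{(a)}(t)\le de^{Ct}$, and $F^{(a)}$ is Lipschitz with constant $CC_1d$.

Let $t\le a+\delta$. A minimiser for $F^{(a)}(t)$ satisfies $J_s\le F^{(a)}(t)\le F(a)+\alpha d/2$ for $s\in[a,t]$. It thus meets the omitted constraints for every non-decreasing extension of $F$. Hence $F^{(a)}$ is the unique extension of the solution to $[0,a+\delta]$. By induction $F$ exists and is unique on $[0,T]$. The argument also shows that, for any $a\ge0$,
\begin{equation}\label{e:local}
F(t)=F^{(a)}(t)\le F(a)+\alpha d/2,\qquad a\le t\le a+\delta .
\end{equation}
For each $t$ choose a minimiser $Q^t$ which is free after $t$. By (\ref{e:free}), $J_T(Q^t)\le C_1d$.

\emph{The derivative.} For small $u>0$, (\ref{e:local}) and (\ref{e:F}) give respectively
\begin{align*}
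F(t+u)&\le J_{t+u}(Q^t)=F(t)+\int_t^{t+u}Q^t(K(X_s))\ud s,\\
F(t-u)&\le J_{t-u}(Q^t)\le F(t)-\int_{t-u}^tQ^t(K(X_s))\ud s .
\end{align*}
The integrand is continuous, since $\sup_sK(X_s)$ is $Q^t$-integrable and a Feller process has no fixed jump times. So $F'(t)=Q^t(K(X_t))$ wherever $F$ is differentiable.

Uniqueness of $Q^t$ is the case $e=0$ of Lemma~\ref{l:stab} below. We first show that the constraints can all be met with a margin of order $d$.

\begin{lemma}\label{l:slater}
There are $\beta>0$, independent of $d$, and a law $S$ with $J_T(S)\le C_1d$, such that $J_s(S)\le F(s)+(\alpha-\beta)d$ for all $s\le T$.
\end{lemma}
\begin{proof}
Let $u=\min\{1,\alpha/(4C_1)\}$, $S_0=P$ and $S_k=(1-u)Q^{k\delta}+uS_{k-1}$. By convexity $J_T(S_k)\le C_1d$. The law $S_0$ has margin $\alpha d$ at time zero. Suppose that $S_{k-1}$ has margin $\beta_{k-1}d$ on $[0,(k-1)\delta]$. By convexity $S_k$ has margin $u\beta_{k-1}d$ there. For $s\in[(k-1)\delta,k\delta]$, (\ref{e:local}) gives
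\[
J_s(S_k)\le F(k\delta)+uC_1d\le F(s)+3\alpha d/4 .
\]
So we may take $\beta_k=\min\{u\beta_{k-1},\alpha/4\}$, and finally $S=S_{T/\delta}$.
\end{proof}

The next lemma is a version of the Pythagorean inequality of \citet{csiszar} which allows the constraints to be violated.

\begin{lemma}\label{l:stab}
Let $0\le a\le t\le a+\delta$ and $e\ge0$. If $J_s(R)\le F(s)+\alpha d+e$ for all $s\le a$, then
\[
H_t(R\|Q^t)\le J_t(R)-F(t)+C_1e/\beta .
\]
\end{lemma}
\begin{proof}
We may assume $J_t(R)<\infty$. For small $u>0$, the mixture $Q_u=(1-u)Q^t+uR$ violates the constraints on $[0,a]$ by at most $ue$. Mixing it with $S$, with weight $ue/(\beta d)$ on $S$, restores them. By (\ref{e:local}), $F(t)\le J_t(Q_u)+uC_1e/\beta$. On the other hand,
\[
J_t(Q_u)=(1-u)F(t)+uJ_t(R)-(1-u)H_t(Q^t\|Q_u)-uH_t(R\|Q_u).
\]
Hence $H_t(R\|Q_u)\le J_t(R)-F(t)+C_1e/\beta$. Let $u\downarrow0$ and use lower semicontinuity.
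\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{a:main}

\subsection{A variance bound}

Let $[t]=t$ for Scheme A. For Scheme B let $[t]$ be the last mesh point not exceeding $t$. Put $A_t=\int_0^{[t]}K(X_u)\ud u$. For a function $f$ of paths on $[0,t]$, define
\[
\gamma_t(f)=\frac{Z_t}{N}\sum_{i=1}^Nf(\xi^i_t),\qquad P_{s,t}f=P\big(e^{-(A_t-A_s)}f\mid\cF_s\big).
\]
Let $\mathcal G_s$ be the history of the particle system. The unbiasedness in the next lemma is standard, as is a variance bound of order $\|f\|_\infty^2/N$ \citep{vill}. We need a bound which is proportional to the mean.

\begin{lemma}\label{l:var}
There are constants $c_d=e^{o(d)}$ such that, for bounded $f\ge0$ and $s\le t\le T$,
\[
\E[\gamma_t(f)\mid\mathcal G_s]=\gamma_s(P_{s,t}f),\qquad
\Var[\gamma_t(f)\mid\mathcal G_s]\le\frac{c_d\|f\|_\infty Z_s}{N}\,\gamma_s(P_{s,t}f).
\]
\end{lemma}
\begin{proof}
Take $\|f\|_\infty=1$. For Scheme A, give particle $i$ the value $v_i=P_{u,t}f(\xi^i_u)\in[0,1]$ at time $u$, and the value zero when it has been killed but not yet replaced. Let $V_1=\sum_iv_i$ and $V_2=\sum_{i\ne j}v_iv_j$, so that $V_1^2\le V_2+V_1$. Until the next replacement the values are those of independent bounded martingales. Thus $V_1$ and $V_2$ keep their conditional means up to and including the next killing, or up to time $t$ if that is earlier.

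At a replacement, a uniformly chosen one of the other $N-1$ values is duplicated. The new $V_1$ has mean $NV_1/(N-1)$, and the new $V_2$ has mean $V_2+2V_1^2/(N-1)$. So the mean of $V_2+2V_1$ grows by a factor of at most $(N+1)/(N-1)\le(1-1/N)^{-2}$.

Along the replacement times, stopped at $t$, it follows that $ZV_1$ is a bounded martingale and $Z^2(V_2+2V_1)$ is a bounded supermartingale. Both tend to zero if the replacements accumulate. This gives the mean, and also
\[
\E[Z_t^2V_1(t)^2\mid\mathcal G_s]\le Z_s^2\{V_1(s)^2+2V_1(s)\},
\]
which is the variance bound with $c_d=2$.

For Scheme B, consider the passage from a time $u$ to the next mesh point $u'$, and put $g=P_{u',t}f$. With $w_i$ the weights, $Y=N^{-1}Z_u\sum_iw_ig(\xi^i)$ is a sum of independent terms in $[0,Z_u/N]$. Its mean is $\gamma_u(P_{u,t}f)$, and its variance is at most $Z_u/N$ times its mean. Given the weighted particles, $\gamma_{u'}(g)$ is again a sum of independent terms in $[0,Z_u/N]$, with mean $Y$. A final incomplete step is treated like $Y$, with unit weights. Since $Z$ is non-increasing, summing the variances of these martingale increments gives the bound with $c_d=2(T/h+2)$.
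\end{proof}

In particular, for all measurable $f\ge0$,
\begin{equation}\label{e:unb}
\E[\gamma_t(f)]=P(e^{-A_t}f).
\end{equation}

\subsection{The induction}

Write $F^N=-\log Z$. Suppose that $d^{-1}\sup_{s\le a}|F^N(s)-F(s)|\to0$ in probability, which is true for $a=0$. We extend this to $a+\delta$. As $F^N$ is non-decreasing and $F/d$ is uniformly Lipschitz, it is enough to treat each fixed $t\in(a,a+\delta]$.

\emph{Step 1: the law of the output is nearly feasible.} Choose $e_d=o(d)$ such that the event $G=\{F^N(s)\le F(s)+e_d\text{ for all }s\le a\}$ has probability tending to one. Let $z_d=O(d)$, and let $E\subset G\cap\{F^N(t)\le z_d\}$ be events whose probabilities are bounded away from zero. Let $R$ be the law of $\xi_t$ given $E$.

The restriction of $\xi_t$ to $[0,s]$ is one of the paths $\xi_s^i$. So for $s\le a$ and $\cF_s$-measurable $g\ge0$, (\ref{e:unb}) gives
\[
\Prob(E)R(g)\le\E\Big[\sum_ig(\xi_s^i);\,G\Big]\le Ne^{F(s)+e_d}P(e^{-A_s}g).
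\]
At time $t$ the particle is chosen uniformly, and so $\Prob(E)R(g)\le e^{z_d}P(e^{-A_t}g)$. These are almost sure bounds on $\ell^R_se^{A_s}$ and $\ell_t^Re^{A_t}$. In particular $H_t(R\|P)=O(d)$. By (\ref{e:mom}), $R(A_s)$ and $R(\int_0^sK)$ then differ by $O(hd)=o(d)$ for Scheme B, while they are equal for Scheme A. Taking logarithms and integrating against $R$, we obtain
\begin{equation}\label{e:step1}
J_t(R)\le z_d+o(d),\qquad J_s(R)\le F(s)+\alpha d+o(d)\quad\text{uniformly in }s\le a.
\end{equation}
Lemma~\ref{l:stab} now gives
\begin{equation}\label{e:key}
0\le H_t(R\|Q^t)\le z_d-F(t)+o(d).
\end{equation}
With $z_d=F(t)-\epsilon d$ this is impossible along any subsequence. Hence $\Prob(F^N(t)\le F(t)-\epsilon d)\to0$ for every $\epsilon>0$.

\emph{Step 2: strictly feasible laws survive.} Fix $\epsilon\in(0,1)$, and let $Q=(1-\epsilon)Q^t+\epsilon S$ and $\eta=\epsilon\beta/4$. Then $J_T(Q)\le C_1d$ and
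\[
J_t(Q)\le F(t)+\epsilon C_1d,\qquad J_s(Q)\le F(s)+(\alpha-4\eta)d\quad(s\le t).
\]
Choose times $0=s_0<\dots<s_n=t$, independent of $d$, with $F(s_{k+1})-F(s_k)\le\eta d$. Condition~\ref{c:sa} provides a law $R$ for which the functions $f_k=\ell^R_{s_k}e^{A_{s_k}}\le W^R_{s_k}$ have versions satisfying
\[
\log\|f_k\|_\infty\le J_{s_k}(Q)+\eta d\le F(s_k)+(\alpha-3\eta)d .
\]
We have $P_{s_k,s_{k+1}}f_{k+1}=f_k$ almost surely, and by (\ref{e:unb}) a $P$-null set is almost surely null for $\gamma_{s_k}$. So $M_k=\gamma_{s_k}(f_k)$ is a martingale with mean one.

First, $\Var M_0\le\|f_0\|_\infty/N\to0$. Next, the event $E_k=\{F^N(s_k)\ge F(s_k)-\eta d\}$ belongs to $\mathcal G_{s_k}$. Its probability tends to one, by the induction hypothesis and Step 1. Lemma~\ref{l:var} gives
\[
\E[(M_{k+1}-M_k)^2;\,E_k]\le\frac{c_d}{N}\|f_{k+1}\|_\infty e^{-F(s_k)+\eta d}\le\frac{c_d}{N}e^{(\alpha-\eta)d}\to0 .
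\]
Hence $M_n\to1$ in probability. Since $M_n\le Z_t\|f_n\|_\infty$, with probability tending to one we have $F^N(t)\le F(t)+(\epsilon C_1+\eta)d+1$. As $\epsilon$ is arbitrary, this completes the induction and proves (i).

\subsection{Parts (ii) and (iii)}

Choose $e_d=o(d)$ such that $G_d=\{\sup_{s\le T}|F^N(s)-F(s)|\le e_d\}$ has probability tending to one. Apply Step 1 with $a=t$, $E=G_d$ and $z_d=F(t)+e_d$. The error terms are uniform in $t$, so (\ref{e:key}) proves (ii).

In Scheme A, the number $n_t$ of replacements has compensator $N\int_0^t\bar K_s\ud s$, and $F^N(t)=-n_t\log(1-1/N)$. Stop the system when $n_t$ reaches $\lceil2C_1Nd\rceil$. By (i), this happens before $T$ with vanishing probability. The stopped compensated process has variance $O(Nd)$. By Doob's inequality, $\sup_{t\le T}|n_t/N-\int_0^t\bar K_s\ud s|\to0$ in probability. So (iii) follows from (i). \qed

\section{Proof of Proposition~\ref{p:models}}\label{a:models}

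To verify Condition~\ref{c:sa} it is enough to find a law $R^0\ll P$ under which the event
\begin{equation}\label{e:event}
E=\{\log W_s^{R^0}\le J_s(Q)+2\epsilon d/3\ \text{ for all }s\in\cS\}
\end{equation}
has probability at least $e^{-\epsilon d/3}$. Indeed $R=R^0(\cdot\mid E)$ has weight $W^R_s=W_s^{R^0}R^0(E\mid\cF_s)/R^0(E)$, and $R^0(E\mid\cF_s)$ vanishes where the bound at time $s$ fails. Below, $C'$ denotes constants which depend only on $T$, $c$ and the constants in the proposition.

\subsection{Local rates}

Call $\Lambda_j=\{i:|i-j|_\infty\le r\}$ the window of $j$. The sites split into $k=(2r+1)^p$ classes, within each of which the windows are disjoint. Independence and H\"older's inequality give Condition~\ref{c:mom} with $C=k/c_0$.

We use repeatedly that entropy relative to a product law is superadditive: it is at least the sum of the entropies of the marginals on disjoint sets of coordinates. Marginals are denoted by subscripts. Let $J_T(Q)\le cd$ and put $h_j=1+H_T(Q_{\Lambda_j}\|P_{\Lambda_j})$. Then $\sum_jh_j\le(1+kc)d$.

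\emph{Blocks.} Partition the sites into blocks using a grid of cubes of side $b$. Call $j$ a boundary site if its window meets more than one block. For a uniformly shifted grid this has probability at most $2rp/b$. We can therefore fix a grid for which
\begin{equation}\label{e:bdry}
\sum_{j\text{ boundary}}h_j\le C'd/b .
\end{equation}
For a block $\Gamma$, define weights and costs $J^\Gamma_s$ using $P_\Gamma$ and the sum of $\kappa_j$ over the non-boundary sites of $\Gamma$. Then $\sum_\Gamma J_s^\Gamma(Q_\Gamma)\le J_s(Q)$, and $J_T^\Gamma(P_\Gamma)\le C'b^p$.

Let $M$ be large, depending on $b$. Put $R^0_\Gamma=Q_\Gamma$ if $J_T^\Gamma(Q_\Gamma)\le M$, and $R^0_\Gamma=P_\Gamma$ otherwise. Let $R^0=\bigotimes_\Gamma R^0_\Gamma$. At most $cd/M$ blocks are changed, so
\[
J_T^\Gamma(R_\Gamma^0)\le M,\qquad\sum_\Gamma J_s^\Gamma(R^0_\Gamma)\le J_s(Q)+C'b^pd/M .
\]
Writing $Y_s^\Gamma$ for the log-weight of $R_\Gamma^0$, we have
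\begin{equation}\label{e:split}
\log W_s^{R^0}=\sum_\Gamma Y^\Gamma_s+\sum_{j\text{ boundary}}\int_0^s\kappa_j(X_u)\ud u .
\end{equation}

\emph{The first sum.} Since $R^0(e^{-Y_s^\Gamma})\le1$, the negative part of $Y_s^\Gamma$ has second moment at most one. Its positive part thus has mean at most $M+1$. Hence $E_\Gamma=\{Y^\Gamma_s\le M^2\text{ for all }s\in\cS\}$ has probability at least $1-\rho$, where $\rho=2|\cS|/M$.

Condition on $E'=\bigcap_\Gamma E_\Gamma$, which has probability at least $(1-\rho)^d$. The blocks remain independent. Each $Y_s^\Gamma$ now has mean at most $\{J_s^\Gamma(R^0_\Gamma)+\sqrt\rho\}/(1-\rho)$ and second moment at most $(M^4+1)/(1-\rho)$. For $M$ large enough, Chebyshev's inequality shows that $\sum_\Gamma Y_s^\Gamma\le J_s(Q)+\epsilon d/3$ for all $s\in\cS$, with conditional probability tending to one uniformly in $Q$.

\emph{The second sum.} The marginal of $R^0$ on $\Lambda_j$ is a product of marginals of $Q$ and $P$ on disjoint parts of $\Lambda_j$. Its relative entropy is therefore at most $h_j$, and $R^0(\kappa_j(X_u))\le C'h_j$ by the entropy inequality. Conditioning on $E'$ multiplies this marginal by at most $(1-\rho)^{-k}\le2$. By (\ref{e:bdry}), the second sum in (\ref{e:split}), taken at $s=T$, has conditional mean at most $C'd/b$.

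Choose $b$ so that this sum is at most $\epsilon d/3$ with conditional probability at least $3/4$, and then choose $M$ large. For large $d$ we obtain $R^0(E)\ge\frac12(1-\rho)^d\ge e^{-\epsilon d/3}$.

\subsection{Convex rates}\label{a:convex}

We use three standard facts; see \citet{prekopa} for the first and \citet{bgl} for the others.
\begin{enumerate}
\item[(a)] Marginals of log-concave functions are log-concave. This extends to the Gaussian path integrals below by discretising time.
\item[(b)] Let $\mu$ have a log-concave density relative to a Gaussian law with covariance at most $LI$. Then $\Var_\mu f\le L\,\mu(|\nabla f|^2)$, and the quadratic Wasserstein distance satisfies $\mathcal W_2^2(\nu,\mu)\le2L\,H(\nu\|\mu)$.
\item[(c)] Let $\mathrm{d}X_s=-\nabla u(s,X_s)\ud s+\mathrm{d}B_s$, with $u(s,\cdot)$ convex and $\nabla u$ uniformly Lipschitz. Synchronous coupling is then contractive, and consequently the Poincar\'e constant of the law of $X_s$ exceeds that of $X_0$ by at most $s$.
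\end{enumerate}
Also, a function $f\ge0$ with $L$-Lipschitz gradient satisfies $|\nabla f|^2\le2Lf$. In particular $K(x)\le2Ld+L|x-x_0|^2$, which gives Condition~\ref{c:mom}.

Enlarge $\cS$ to $\{0=s_0<\dots<s_n=T\}$. Let $R^0$ minimise $J_T$ subject to $J_{s_k}\le J_{s_k}(Q)+1$ for $k<n$. Then $J_T(R^0)\le J_T(Q)$. Since $Q$ is strictly feasible, the multiplier theorem shows that $R^0$ minimises
\[
m_0J_0+\sum_{k=1}^nm_k(J_{s_k}-J_{s_{k-1}})\qquad\text{for some }m_0\ge\dots\ge m_n=1 .
\]
This problem is solved backwards in $k$, by the chain rule for entropy and the Gibbs variational principle. Put $V_n=0$, and for $s\in[s_{k-1},s_k]$ define
\begin{gather*}
u_k(s,x)=-\log P\Big(\exp\Big\{-\int_s^{s_k}K(X_v)\ud v-V_k(X_{s_k})\Big\}\,\Big|\,X_s=x\Big),\\
U_k=u_k(s_{k-1},\cdot),\qquad V_{k-1}=(m_k/m_{k-1})\,U_k .
\end{gather*}
Under the minimiser, $X_0$ has density proportional to $e^{-V_0}$ relative to $\Nor(x_0,\Sigma)$, and $X$ has drift $-\nabla u_k$ on $[s_{k-1},s_k]$. Its weights are given by
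\begin{equation}\label{e:convexW}
\log W^{R^0}_{s_k}=\text{constant}-V_0(X_0)+\sum_{i=1}^k\{U_i(X_{s_{i-1}})-V_i(X_{s_i})\}.
\end{equation}

Because $m_k/m_{k-1}\le1$, backward induction gives bounds which do not depend on the multipliers. Each $u_k(s,\cdot)$ is non-negative, and is convex by (a). The function $u_k(s,x)-L(T-s)|x|^2/2$ is concave, because a mixture of log-convex functions is log-convex. So $\nabla u_k$ is $LT$-Lipschitz. Finally $u_k(s,x)\le C'(d+|x-x_0|^2)$, by Jensen's inequality.

The entropy inequality gives $R^0(|X_s-x_0|^2)\le C'd$. If $f$ is any of the $U_k$ or $V_k$, then (b) and (c) yield
\[
\Var_{R^0}f(X_s)\le(L+T)\,2LT\,R^0(f(X_s))\le C'd .
\]
Thus (\ref{e:convexW}) has variance $O(d)$, while its mean is at most $J_{s_k}(Q)+1$. By Chebyshev's inequality the event (\ref{e:event}) has probability tending to one, uniformly in $Q$. \qed

\section{Proof of Theorem~\ref{thm:crit}}\label{a:crit}

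By (\ref{e:gibbs}), $F\ge F_\infty$. Put $\Delta_d=d^{-1}\sup_{t\le T}\{F(t)-F_\infty(t)\}$.

Suppose that $\alpha>\alpha_c$, and let $\epsilon>0$. For large $d$ and every $t$, (\ref{e:gibbs}) and the definition of $D_\epsilon$ give a law with $J_t\le F_\infty(t)+\epsilon d$ and $J_s\le F_\infty(s)+\alpha d$ for all $s\le t$. This law is feasible in (\ref{e:F}), so $\Delta_d\to0$. Parts (i) and (iii) of Theorem~\ref{thm:main} then hold with $F_\infty$. For $R=\mathrm{Law}(\xi_t\mid G_d)$, (\ref{e:step1}) gives $H_t(R\|P^t)=J_t(R)-F_\infty(t)=o(d)$, uniformly in $t$. This proves (i).

Conversely, if $\Delta_d\le\epsilon$, then taking $Q=Q^t$ shows that $D_\epsilon\le(\alpha+\epsilon)d$. So $\Delta_d\to0$ implies $\alpha\ge\alpha_c$. If $\alpha<\alpha_c$, it follows that $\limsup\Delta_d>0$. Both $F/d$ and $F_\infty/d$ are uniformly Lipschitz, by (\ref{e:free}). Hence $F(t)-F_\infty(t)\ge2cd$ along a subsequence, for some fixed $t$ and $c>0$. Since $F_\infty(t)=\int_0^t\mu_s(K)\ud s$, Theorem~\ref{thm:main} gives (ii).

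For a product model $\Delta_d$ does not depend on $d$, by (\ref{e:prod}). It vanishes exactly when $F_\infty$ solves (\ref{e:F}), that is, when $\alpha d\ge D_0$. Comparing with the two implications above gives $\alpha_c=D_0/d$.

In case (C), the density of $P^t$ relative to $P^s$ on $\cF_s$ is proportional to $e^{-u(X_s)}$, where $u(x)$ is minus the logarithm of the probability of surviving for time $t-s$ from $x$. Therefore
\[
H_s(Q\|P^s)=H_s(Q\|P^t)+H(\mu_{s|t}\|\mu_s)-\{Q(u(X_s))-\mu_{s|t}(u)\}.
\]
As in Appendix~\ref{a:convex}, $u\ge0$ has $LT$-Lipschitz gradient, so $\sqrt u$ is Lipschitz with constant $\sqrt{LT/2}$. Also $\mu_{s|t}(u)=O(d)$. By (a), $\mu_{s|t}$ has a log-concave density relative to $\Nor(x_0,\Sigma+sI)$. If $H_t(Q\|P^t)\le\epsilon d$ with $\epsilon\le1$, then (b) gives
\[
\sqrt{Q(u(X_s))}\le\sqrt{\mu_{s|t}(u)}+\sqrt{LT(L+T)\epsilon d}.
\]
Hence $D_0-C'\sqrt\epsilon\,d\le D_\epsilon\le D_0$, which proves (iii). \qed

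\section{Proof of Theorem~\ref{thm:gauss}}\label{a:gauss}

Put $\psi(\theta)=2\sinh^2\theta-2\log\cosh\theta$. We first show that
\begin{equation}\label{e:sup}
\sigma_\alpha^2=\sup_{\theta>0}\frac{\psi(\theta)-4\alpha}{\sinh2\theta-2\theta}.
\end{equation}
The function $\psi(\theta)-y(\sinh2\theta-2\theta)$ has derivative $4\sinh^2\theta\,(\coth2\theta-y)$. Its supremum is infinite for $y<1$, and equals $2\log2-1$ for $y=1$. For $y>1$ the supremum is attained where $\coth2\theta=y$, and equals $2\theta\coth2\theta-1-2\log\cosh\theta$. It decreases strictly and continuously to zero as $y$ increases from one. The right side of (\ref{e:sup}) is the least $y$ for which this supremum is at most $4\alpha$, and that is $\sigma_\alpha^2$.

\subsection{Part (i)}

We work with $d=1$. Let $y(t)$ be the second moment of $\nu_t$. It is locally bounded by (\ref{e:mom}), and $F_1'=y/2$ almost everywhere. Let $v_0$ be the second moment of $\mu_0$.

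\emph{The optimal drift.} Fix $t$, and take $\lambda$ and $m$ from Proposition~\ref{p:control}. Let $w\ge0$ solve $-w'=m-w^2/m$ with $w(t)=0$, and put $a=w/m$. The right side of this equation is increasing in $m$, and $m\le m(s)$ on $[s,t]$. Comparison with the equation having constant coefficient $m(s)$ gives
\begin{equation}\label{e:a}
0\le a(s)\le\tanh(t-s),
\end{equation}
with equality on the right if $\lambda([s,t])=0$. It\^o's formula for $w(s)X_s^2/2$ rewrites (\ref{e:control}) as
\[
m(0)H_0(Q\|P)+\tfrac12w(0)Q(X_0^2)+\tfrac12\int_0^tw(s)\ud s+\tfrac12Q\Big(\int_0^tm(s)\{b_s+a(s)X_s\}^2\ud s\Big).
\]
So under $q^t$ we have $b_s=-a(s)X_s$, and $X_0$ has density proportional to $e^{-a(0)x^2/2}$ relative to $\mu_0$. In particular $q^t(X_0^2)\le v_0$.

\emph{A closed relation for $y$.} Let $v(\theta)=q^t(X_{t-\theta}^2)$. Then $v(0)=y(t)$ and $v'=2a(t-\theta)v-1$. By (\ref{e:a}),
\begin{equation}\label{e:v}
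v(\theta)\le y(t)\cosh^2\theta-\sinh\theta\cosh\theta .
\end{equation}
The cost incurred over the last $\theta$ units of time therefore satisfies
\begin{align*}
J_t(q^t)-J_{t-\theta}(q^t)&=\frac12\int_0^\theta\{1+a(t-u)^2\}v(u)\ud u\\
&\le\frac12\int_0^\theta\cosh2u\,\{y(t)-\tanh u\}\ud u=\frac{y(t)\sinh2\theta-\psi(\theta)}4 .
\end{align*}
Now $J_t(q^t)=F_1(t)$ and $J_{t-\theta}(q^t)\le F_1(t-\theta)+\alpha$. Hence
\begin{equation}\label{e:bell}
y(t)\sinh2\theta\ \ge\ 2\int_{t-\theta}^ty(s)\ud s+\psi(\theta)-4\alpha,\qquad0<\theta\le t .
\end{equation}
There are two cases. If $\lambda\ne0$, let $t-\theta_t$ be the largest point of its support. The constraint is tight there and slack at $t$, so $\theta_t>0$. Every inequality above is then an equality for $\theta=\theta_t$, and so is (\ref{e:bell}). If $\lambda=0$, then (\ref{e:v}) is an equality at $\theta=t$, which gives $y(t)\le1+v_0/\cosh^2t$.

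\emph{Convergence.} Let $z=y-\sigma^2_\alpha$. In the first case, (\ref{e:sup}) gives
\begin{equation}\label{e:z}
z(t)\le\frac{2}{\sinh2\theta_t}\int_{t-\theta_t}^tz(s)\ud s .
\end{equation}
Let $Y=\sup_{t\le T}y(t)$. Equality in (\ref{e:bell}) forces $2\theta_tY+\psi(\theta_t)\ge4\alpha$. So $\theta_t$ is bounded away from zero, and $2\theta_t/\sinh2\theta_t\le\rho$ for some $\rho<1$ depending only on $Y$ and $\alpha$. Then $z(t)\le\rho\,(Y-\sigma_\alpha^2)^+$ in the first case. Together with the second case, this shows that $Y\le\max\{\sigma_\alpha^2,1+v_0\}$. Thus $y$ is bounded on $[0,\infty)$, and one $\rho$ serves for all $t$.

Let $\bar z=\limsup_{t\to\infty}z(t)^+$. The contribution to (\ref{e:z}) from any fixed initial interval vanishes as $t\to\infty$, since it is present only when $\theta_t$ is large. In the second case $z(t)^+\le v_0/\cosh^2t$. Hence $\bar z\le\rho\bar z$, and $\bar z=0$. In the other direction, (\ref{e:bell}) shows that $\underline y=\liminf y(t)$ satisfies $\underline y\,(\sinh2\theta-2\theta)\ge\psi(\theta)-4\alpha$ for every $\theta$. By (\ref{e:sup}), $y(t)\to\sigma_\alpha^2$.

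Under $q^t$, $X_t$ is the sum of $c_tX_0$ and an independent centred Gaussian variable, where $c_t=\exp(-\int_0^ta)$. The variance of the Gaussian part is at least $tc_t^2$ and at most $y(t)$. So $c_t\to0$, and $\nu_t$ converges to $\Nor(0,\sigma_\alpha^2)$.

\subsection{Part (ii)}

The lower bound is proved directly for the particle system. Let $r_i=|x_i|^2/2$, where $x_i$ is the position of particle $i$, and let $\cL$ be the generator of Scheme A. For an integer $p\ge1$, the jumps contribute $-\{2(N-1)\}^{-1}\sum_{i,j}(r_i-r_j)(r_i^p-r_j^p)\le0$ to $\cL\sum_ir_i^p$. Therefore
\[
\cL\sum_ir_i^p\le p\,(d/2+p-1)\sum_ir_i^{p-1}.
\]
Stop the system when $\max_ir_i$ becomes large, and use induction on $p$. This shows that the system does not explode, and that $\E[N^{-1}\sum_ir_i^p]=O(d^p)$ on bounded time intervals. In particular, Dynkin's formula applies to the function $g_\tau$ below, and the convergence in Theorem~\ref{thm:main}(iii) holds in mean. For $I_d=[0,T]$ the expectation in the theorem thus tends to $2F_1(T)/T$. This tends to $\sigma_\alpha^2$ as $T\to\infty$, and the last assertion of the theorem follows by a diagonal argument.

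\emph{A generator identity.} For $0\le\tau<1$ put
\[
g_\tau=\log\sum_ie^{-\tau r_i},\qquad w_i=e^{-\tau r_i-g_\tau},\qquad\langle r\rangle_\tau=\sum_iw_ir_i .
\]
Note that $|g_\tau|\le\log N+\bar K$, and that $\langle r\rangle_\tau$ is non-increasing in $\tau$ with $\langle r\rangle_0=\bar K$. Replacing particle $i$ by a copy of $j$ changes $g_\tau$ by $\log(1+w_j-w_i)$. With $\chi(u)=u-\log(1+u)\ge0$, direct calculation gives
\begin{gather}
\cL g_\tau=\frac N{N-1}\big(\bar K-\langle r\rangle_\tau\big)+\tau^2\langle r\rangle_\tau-\frac{\tau d}2-\Theta_\tau,\label{e:gen}\\
\Theta_\tau=\tau^2\sum_ir_iw_i^2+\frac1{N-1}\sum_{i,j}r_i\,\chi(w_j-w_i).\nonumber
\end{gather}

\emph{The remainder is nearly monotone.} Let $r_{\min}=\min_ir_i$ and $e_i=r_i-r_{\min}$, and define
\[
\tilde\Theta_\tau=r_{\min}\Big\{\tau^2\sum_iw_i^2+\frac1{N-1}\sum_{i,j}\chi(w_j-w_i)\Big\}+\frac{\sum_ie_i}{N-1}\sum_j\chi(w_j).
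\]
For every $k$, the sum of the $k$ largest weights is non-decreasing in $\tau$. So $w$ increases in the majorisation order, and every symmetric convex function of $w$ is non-decreasing. Hence $\tilde\Theta_\tau$ is non-negative and non-decreasing in $\tau$. Moreover
\[
\Theta_\tau-\tilde\Theta_\tau=\tau^2\sum_ie_iw_i^2+\frac1{N-1}\sum_{i,j}e_i\{\chi(w_j-w_i)-\chi(w_j)\}.
\]
Let $\tau>0$. If $e_i>0$, then $w_i\le\frac12$ and $e_iw_i\le e_ie^{-\tau e_i}\le1/\tau$. Since $|\chi'(u)|\le2|u|$ for $u\ge-\frac12$, the term in braces is then at most $2w_i(w_i+w_j)$ in absolute value. It follows that $|\Theta_\tau-\tilde\Theta_\tau|\le9/\tau$.

\emph{Averaging.} Pass to a subsequence along which the expectation in the theorem has a finite limit $y_0$; if there is none, there is nothing to prove. Within distance $|I_d|^{1/2}$ of each end of $I_d$, there is a time at which $\E\bar K=O(d|I_d|^{1/2})$. Let $I_d'$ be the interval between these two times, and write
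\[
\{f\}=\frac2{d\,|I_d'|}\int_{I_d'}\E f\ud s .
\]
Then $\{\cL g_\tau\}\to0$ by Dynkin's formula. Along a further subsequence, $\{\bar K\}\to y\le y_0$. For each $\tau\in(0,1)$, (\ref{e:gen}) now gives
\[
\{\langle r\rangle_\tau\}=\frac{y-\tau}{1-\tau^2}-\frac{\{\tilde\Theta_\tau\}}{1-\tau^2}+o(1),
\]
and the term subtracted is non-decreasing in $\tau$. On the other hand, for every configuration,
\[
\int_0^\tau\big(\langle r\rangle_u-\langle r\rangle_\tau\big)\ud u=g_0-g_\tau-\tau\langle r\rangle_\tau=\log N+\sum_iw_i\log w_i\le\log N .
\]
The integrand is non-negative. Averaging, and using Fatou's lemma and the monotonicity, we obtain
\[
2\alpha\ge\int_0^\tau\Big(\frac{y-u}{1-u^2}-\frac{y-\tau}{1-\tau^2}\Big)\ud u .
\]
With $\tau=\tanh\theta$, the right side equals $\frac12[\psi(\theta)-y(\sinh2\theta-2\theta)]$. As $\theta>0$ is arbitrary, (\ref{e:sup}) gives $y_0\ge y\ge\sigma_\alpha^2$. \qed

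\end{document}
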